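\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\blb}{\boldsymbol{\lambda}}
\newcommand{\tl}{\widetilde{l}}
\newcommand{\tbl}{\widetilde{\mathbf{l}}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}

\title{Experts with Lower-Bounded Loss Feedback: A One-Step Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gofer and Gilboa (2020) studied a best expert problem in which bandit feedback is accompanied by a lower bound on every loss. Their main theorem is a second-order regret bound for the algorithm Exp3.LB that contains the classical bounds for both Hedge and Exp3. Its proof divides each update in two and estimates three remainder terms. We give a short, self-contained proof that leaves the update whole and uses one Taylor expansion in one variable. It rests on a single observation: a loss estimate that leaves the range of the lower bounds is the largest estimate of its round, so its probability cannot increase. The proof covers every learning rate, keeps the full-information and bandit terms of the bound, and halves the remaining, hybrid, term. The high-probability bounds for the model follow from the same inequality.
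\end{abstract}

\section{Introduction}
In the best expert problem, a learner chooses among $N\geq 2$ experts for $T$ rounds. On round $t$ it samples an expert $I_t$ from a distribution $\bp_t$ and pays $l_{I_t,t}$, where the loss vector $\bl_t\in\RR^N$ is set by an adversary. With $L_{k,T}=\sum_{t=1}^T l_{k,t}$, the learner's \textit{regret} and \textit{pseudo-regret} are
$$R_T=\sum_{t=1}^T l_{I_t,t}-\min_k L_{k,T}\;,\qquad
\overline{R}_T=\E\sum_{t=1}^T l_{I_t,t}-\min_k \E L_{k,T}\;.$$
We take the adversary to be \textit{oblivious}: its choices are fixed in advance, so $\overline{R}_T=\E R_T$.

The attainable regret depends on what the learner gets to see. Suppose the losses lie in $[0,1]$. With \textit{full information}, all of $\bl_t$ is revealed after the round, and Hedge \citep{Vovk90,LW94,FS97} has expected regret $O(\sqrt{T\log N})$. With \textit{bandit} feedback, only $l_{I_t,t}$ is revealed, and Exp3 \citep{ACFS02} has expected regret $O(\sqrt{TN\log N})$.

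\subsection{The Model}
\citet{GG20} placed both settings in one model. After round $t$, the learner sees $l_{I_t,t}$ and a vector $\blb_t\in\RR^N$ with $\lambda_{i,t}\leq l_{i,t}$ for all $i$. The non-negative differences $s_{i,t}=l_{i,t}-\lambda_{i,t}$ are called \textit{slacks}. Full information is the case $\blb_t=\bl_t$, and bandit feedback with non-negative losses is the case $\blb_t=\mathbf{0}$. Their algorithm, Exp3.LB, reduces to Hedge in the first case and to Exp3 in the second.

\subsection{Summary of Results}
The main result of \citet[Theorem~1]{GG20} states that Exp3.LB, with any learning rate $\eta>0$, satisfies $\overline{R}_T\leq\frac{1}{\eta}\log N+\frac{\eta}{4}\Q$ whenever
\begin{equation}\label{eq:original}
\Q\;\geq\;\frac12\sum_{t=1}^T d_t^2+2\sum_{t=1}^T\|\bs_t\|^2+4\sum_{t=1}^T m_td_t\;.
\end{equation}
Here $d_t=\max_i\lambda_{i,t}-\min_i\lambda_{i,t}$ and $m_t=\max_i s_{i,t}$. The three sums are known as the full-information, bandit, and hybrid terms.

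We give a simpler proof of this theorem, which also lowers the coefficient of the hybrid term from $4$ to $2$. The only result it invokes is Taylor's theorem for a function of one real variable. The remainder is a variance, and all three terms come from expanding one square.

As an application, we recover the high-probability bounds of the same paper. That part keeps the original treatment of the biased estimates, and needs one application of the Azuma-Hoeffding inequality in place of three.

\subsection{Related Work}
The closest work is the original proof of \citet{GG20}, which builds on the full-information analysis of \citet{Gofer14} and is the only earlier proof of the theorem that we know. It inserts an artificial state into each round, reached by a bandit half-step and left by a full-information half-step. Each half-step requires a multivariate Taylor expansion, and a third expansion controls the drift of the gradient between them. The three resulting terms are bounded separately, by means of a formula for the Hessian of the potential and Popoviciu's inequality.

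That proof exploits the fact that the bandit half-step cannot raise the probability of the chosen expert. The whole update lacks this property. Our contribution is to notice that the property can fail only when the chosen expert's estimate lies within the range of the lower bounds, and that it is not needed in that case. The artificial state, and the drift it causes, can therefore be dispensed with.

The other ingredients are standard. Differentiating a log-moment generating function twice, and comparing the resulting variance with the second moment about a midpoint, is the textbook proof of Hoeffding's lemma (\citealp{Hoeffding63}; \citealp[Lemma~2.2]{BLM13}). We run that proof while allowing one value to lie above the interval. The telescoping over rounds is the usual one for exponential weights \citep{CL06,BC12}. Regret bounds in terms of variances were developed by \citet{CMS07} and \citet{REGK14}, and recentering the loss estimates in the second-order term is used for bandits by, among others, \citet{ZS21} and \citet{HS20}.

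\subsection{Outline}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} contains the algorithm, the main theorem, and its entire proof. Section~\ref{sec:special} specializes the bound, Section~\ref{sec:hp} treats high-probability bounds, and Section~\ref{sec:conclusion} concludes.

\section{Miscellaneous Notation}\label{sec:notation}
Vectors are set in bold, as in $\bs_t=(s_{1,t},\ldots,s_{N,t})$. The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $\Ind{\cdot}$ is an indicator. We write $\E_t$ for expectation given $I_1,\ldots,I_{t-1}$; these draws determine $\bp_t$. The quantities $d_t$ and $m_t$ are as defined after \eqref{eq:original}. When a single round is under discussion, we omit the index $t$.

\section{Best Experts with Lower Bounds}\label{sec:main}
Exp3.LB applies exponential weights to estimates in which only the slack is importance-weighted. No assumption is made on the sign or size of the losses.

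\begin{algorithm}[ht]
\textbf{Parameter:} $\eta>0$.\\
Set $p_{i,1}=1/N$ for all $i$. On round $t=1,\ldots,T$:
\begin{enumerate}
\item Sample $I_t\sim\bp_t$, and observe $l_{I_t,t}$ and $\blb_t$.
\item For all $i$, set $\displaystyle \tl_{i,t}=\lambda_{i,t}+\frac{s_{i,t}}{p_{i,t}}\Ind{I_t=i}$.
\item For all $i$, set $\displaystyle p_{i,t+1}=\frac{p_{i,t}\exp(-\eta\tl_{i,t})}{\sum_j p_{j,t}\exp(-\eta\tl_{j,t})}$.
\end{enumerate}
\caption{Exp3.LB (Gofer and Gilboa, 2020)}
\end{algorithm}

Equivalently, $p_{i,t+1}$ is proportional to $\exp(-\eta\tL_{i,t})$, where $\tL_{i,t}=\sum_{\tau\leq t}\tl_{i,\tau}$. Every $\Q$ that satisfies \eqref{eq:original} also satisfies \eqref{eq:Q} below, so the following statement contains the original theorem.

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:Q}
\Q\;\geq\;\frac12\sum_{t=1}^T d_t^2+2\sum_{t=1}^T\|\bs_t\|^2+2\sum_{t=1}^T m_td_t\;.
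\end{equation}
Then for every $\eta>0$, Exp3.LB satisfies
$$\overline{R}_T\leq\frac{1}{\eta}\log N+\frac{\eta}{4}\Q\;.$$
For $\Q>0$, the choice $\eta=\sqrt{(4/\Q)\log N}$ gives $\overline{R}_T\leq\sqrt{\Q\log N}$.
\end{theorem}

\begin{proof}
Fix a round and the expert $I$ drawn on it. Let $a=\min_i\lambda_i$ and $b=\max_i\lambda_i$, so that $d=b-a$. For $\theta\geq0$ define
$$f(\theta)=\log\sum_j p_je^{-\theta\tl_j}\;,\qquad
r_i=r_i(\theta)=\frac{p_ie^{-\theta\tl_i}}{\sum_j p_je^{-\theta\tl_j}}\;.$$
Differentiation gives $f'(\theta)=-\sum_i r_i\tl_i$ and $f''(\theta)=\sum_i r_i\tl_i^{\,2}-(\sum_i r_i\tl_i)^2$. The latter is a variance, so it is at most the second moment about any point. In particular,
$$f''(\theta)\leq\sum_i r_i\Big(\tl_i-\frac{a+b}{2}\Big)^2
=\frac{d^2}{4}+\sum_i r_i\,(\tl_i-a)(\tl_i-b)\;.$$
All the estimates are at least $a$, so a term of the last sum can be positive only if $\tl_i>b$. In that case $i=I$ and $\tl_I$ is the largest estimate, because the others lie in $[a,b]$. Then $e^{-\theta\tl_I}\leq\sum_jp_je^{-\theta\tl_j}$, that is, $r_I\leq p_I$. Since $\tl_I\leq b+s_I/p_I$, this one term is at most $p_I(d+s_I/p_I)(s_I/p_I)$. Whether or not there is a positive term, we have
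\begin{equation}\label{eq:variance}
f''(\theta)\;\leq\; v:=\frac{d^2}{4}+d\,s_I+\frac{s_I^2}{p_I}\qquad\text{for all }\theta\geq0\;.
\end{equation}
Now $f(0)=0$ and $f'(0)=-\bp\cdot\tbl$, so Taylor's theorem gives $f(\eta)\leq-\eta\,\bp\cdot\tbl+\eta^2v/2$. Restoring the index $t$, the update rule yields, for every expert $k$,
$$\log\frac{p_{k,t+1}}{p_{k,t}}=-\eta\tl_{k,t}-f_t(\eta)\geq\eta\,(\bp_t\cdot\tbl_t-\tl_{k,t})-\frac{\eta^2}{2}v_t\;.$$
Over all rounds, the left side adds up to $\log(Np_{k,T+1})\leq\log N$. Hence
\begin{equation}\label{eq:path}
\sum_{t=1}^T\bp_t\cdot\tbl_t-\tL_{k,T}\leq\frac1\eta\log N+\frac\eta2\sum_{t=1}^Tv_t\;.
\end{equation}
Since $\E_t\tbl_t=\bl_t$ and $\bp_t\cdot\bl_t=\E_tl_{I_t,t}$, the left side of \eqref{eq:path} has expectation $\E[\sum_tl_{I_t,t}-L_{k,T}]$. On the right, $\E_tv_t\leq d_t^2/4+d_tm_t+\|\bs_t\|^2$, and these bounds sum to at most $\Q/2$. Taking expectations and maximizing over $k$ proves the first claim, and the second follows by substitution.
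\end{proof}

The inequality $2m_td_t\leq d_t^2/2+2\|\bs_t\|^2$ absorbs the hybrid term into the other two.

\begin{corollary}
Theorem~\ref{thm:main} applies to every $\Q\geq\sum_t d_t^2+4\sum_t\|\bs_t\|^2$.
\end{corollary}

Inequality \eqref{eq:path} was derived for each sequence of draws separately, and the only property of the slacks that it used was non-negativity. We record this for Section~\ref{sec:hp}.

\begin{corollary}\label{cor:path}
If step 2 of Exp3.LB uses arbitrary, possibly random, numbers $s'_{i,t}\geq0$ in place of $s_{i,t}$, then \eqref{eq:path} holds with $v_t=d_t^2/4+d_ts'_{I_t,t}+(s'_{I_t,t})^2/p_{I_t,t}$.
\end{corollary}

\section{Special Feedback Settings}\label{sec:special}
Each of the settings singled out by \citet{GG20} amounts to a choice of $\Q$ in the bound $\sqrt{\Q\log N}$. With full information the slacks vanish, and $\Q=\frac12\sum_td_t^2$ gives the second-order bound for Hedge. With bandit feedback and losses in $[0,1]$ we have $d_t=0$, and $\Q=2NT$ gives the bound $\sqrt{2NT\log N}$ for Exp3. For such losses, a mixture of $T_f$ full-information rounds and $T_b$ bandit rounds admits $\Q=T_f/2+2NT_b$.

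The smaller hybrid term makes a difference when only some of the losses are revealed. In the next bound, $5T/2$ replaces the original $9T/2$.

\begin{corollary}[variable set feedback]
Suppose that the losses lie in $[0,1]$, and that $\lambda_{i,t}=l_{i,t}\Ind{i\in S_t}$ for sets of experts $S_1,\ldots,S_T$. With $\Q=5T/2+2\sum_t(N-|S_t|)$ and $\eta=\sqrt{(4/\Q)\log N}$, Exp3.LB satisfies $\E R_T\leq\sqrt{\Q\log N}$.
\end{corollary}
\begin{proof}
We have $d_t\leq1$, $m_t\leq1$, and $\|\bs_t\|^2\leq N-|S_t|$, so \eqref{eq:Q} holds.
\end{proof}

\section{High-Probability Regret Bounds}\label{sec:hp}
For bounds that hold with high probability, \citet[Section~7]{GG20} use the variant Exp3.LB.P. It has a second parameter $\beta>0$, subject to $\beta s_{i,t}\leq1$ for all $i$ and $t$, and runs Exp3.LB with the reduced slacks $s'_{i,t}=(1-x_{i,t})s_{i,t}$. With both indices omitted, the correction is
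$$x=\frac{\alpha(1-p)}{D}\;,\qquad\text{where}\quad\alpha=\beta s\;,\quad D=p(1-\alpha)+\alpha(1-p)\;.$$
The number $D$ is a convex combination of $p$ and $1-p$, and also of $\alpha$ and $1-\alpha$. Thus $D\geq p(1-p)>0$ and $D\geq\alpha(1-\alpha)$. Together with $1-x=p(1-\alpha)/D$, this gives
\begin{equation}\label{eq:x}
0\leq x\leq1\;,\qquad px\leq\beta s\;,\qquad \beta s'/p\leq1\;.
\end{equation}

The next lemma and its argument are due to Gofer and Gilboa, who adapted them from \citet[Lemma~3.2]{BC12}. We include the calculation to keep the section self-contained.

\begin{lemma}\label{lem:bias}
For every expert $k$ and every $\Lambda>0$, the estimates of Exp3.LB.P satisfy $\tL_{k,T}\leq L_{k,T}+\Lambda/\beta$ with probability at least $1-e^{-\Lambda}$.
\end{lemma}
\begin{proof}
On a given round, let $Z=\beta(\tl_k-l_k)=\alpha\big((1-x)\Ind{I=k}/p-1\big)$, where $\alpha,x,p,D$ refer to expert $k$. Then $Z\leq1$ by \eqref{eq:x}, $\E_tZ=-\alpha x$, and
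$$\E_tZ^2=\alpha^2\Big(\frac{(1-x)^2}{p}+2x-1\Big)
\leq\alpha^2\Big(\frac{1-x}{p}+x-(1-x)\Big)=\alpha^2\,\frac{1-p}{D}=\alpha x\;.$$
As $e^z\leq1+z+z^2$ for $z\leq1$, we get $\E_te^Z\leq1$. Conditioning round by round gives $\E\exp(\beta(\tL_{k,T}-L_{k,T}))\leq1$, and Markov's inequality finishes the proof.
\end{proof}

We also need the Azuma-Hoeffding inequality \citep[Lemma~A.7]{CL06}, in the following form. Suppose $Y_t$ is a function of $I_1,\ldots,I_t$ that, given $I_1,\ldots,I_{t-1}$, lies in an interval of non-random length $c_t$. Then $\sum_t(Y_t-\E_tY_t)\leq(\frac{\Lambda}{2}\sum_tc_t^2)^{1/2}$ with probability at least $1-e^{-\Lambda}$.

\begin{theorem}\label{thm:hp}
Let $\Q>0$ satisfy \eqref{eq:Q}, let $0<\delta<1$, and set $\Lambda=\log\frac{N+3}{\delta}$ and $\eta=\sqrt{(4/\Q)\log N}$. In each of the following cases, the bound on the regret of Exp3.LB.P holds with probability at least $1-\delta$.
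\begin{enumerate}
\item[(i)] If $\beta=\sqrt{2\Lambda/\Q}$ and $\beta\max_tm_t\leq1$, then $R_T\leq5\sqrt{\Q\Lambda}$.
\item[(ii)] If $\beta=\sqrt{2/\Q}$, then $R_T\leq5\Lambda\sqrt{\Q}$.
\item[(iii)] If $0\leq\lambda_{i,t}\leq l_{i,t}\leq1$ for all $i$ and $t$,\footnote{Non-negativity of the lower bounds is a standing convention of \citet{GG20}. We need it only here.} $\Q\geq2T$, and $\beta=\min\{1,\sqrt{2\Lambda/\Q}\}$, then $R_T\leq5\sqrt{\Q\Lambda}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The requirement $\beta m_t\leq1$ holds in all three cases; in (ii) it follows from $\Q\geq2m_t^2$. On each round, gather the random terms into
$$Y=\lambda_I-\bp\cdot\blb+x_Is_I+\frac{\eta}{2}\cdot\frac{(s'_I)^2}{p_I}\;.$$
Since $l_I-\bp\cdot\tbl=\lambda_I-\bp\cdot\blb+x_Is_I$ and $s'_I\leq m$, Corollary~\ref{cor:path} gives, for every $k$,
$$\sum_{t=1}^Tl_{I_t,t}-\tL_{k,T}\leq\frac1\eta\log N+\frac\eta2\sum_{t=1}^T\Big(\frac{d_t^2}{4}+d_tm_t\Big)+\sum_{t=1}^TY_t\;.$$
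By \eqref{eq:x}, $\E_tY_t\leq(\beta+\eta/2)\|\bs_t\|^2$. Also by \eqref{eq:x}, given the past, $Y_t$ lies in an interval of length $c_t=d_t+\gamma m_t$, where $\gamma=1+\eta/(2\beta)$. Condition \eqref{eq:Q} implies $\frac12\sum_tc_t^2\leq\frac{\gamma^2}{2}\sum_t(d_t+m_t)^2\leq\gamma^2\Q$ and $\sum_t\|\bs_t\|^2\leq\Q/2$.

Apply the Azuma-Hoeffding inequality to the $Y_t$, and Lemma~\ref{lem:bias} to each expert. Outside an event of probability at most $(N+1)e^{-\Lambda}\leq\delta$,
$$R_T\leq\sqrt{\Q\log N}+\frac{\beta\Q}{2}+\frac{\Lambda}{\beta}+\sqrt{\Q\Lambda}+\frac{\eta}{2\beta}\sqrt{\Q\Lambda}\;.$$
Because $\Lambda\geq\max\{1,\log N\}$, each of these five terms is at most $\sqrt{\Q\Lambda}$ in case (i), and at most $\Lambda\sqrt{\Q}$ in case (ii). In case (iii), if $\beta<1$ then (i) applies. Otherwise $\Lambda\geq\Q/2\geq T$, and $R_T\leq T\leq\sqrt{\Q\Lambda}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
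The regret bound for Exp3.LB reduces to the variance estimate \eqref{eq:variance}. The estimates that stay within the range of the lower bounds are handled as in Hoeffding's lemma, and the one that may leave it can only lose probability.

The hybrid coefficient in \eqref{eq:variance} cannot be lowered while the other two are kept. For $\bp=(\frac12,\frac12)$, $\blb=(1,0)$, $I=1$, and a small slack $s_1=\epsilon$, we have $f''(0)=\frac14+\epsilon+\epsilon^2$ and $v=\frac14+\epsilon+2\epsilon^2$. This example concerns a single draw, and we leave open the best coefficient of $\sum_tm_td_t$ in the expected regret bound.

\end{document}
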